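\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Socially Stable Matchings: A Short Proof of the $\frac32$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a one-to-one, two-sided market with strict preferences in which only some pairs of agents know each other. A matching is socially stable if none of these pairs blocks it. Askalidis, Immorlica and Pountourakis proved that a largest such matching is {\sf NP}-hard to find, that it can be approximated within $\frac32$ in polynomial time, and that under the unique games conjecture every constant factor below $\frac32$ is {\sf NP}-hard to achieve. We give a shorter proof of this theorem. The algorithm is one run of deferred acceptance, with one contract for each pair of friends and two for each pair of strangers, and its ratio follows from one inequality. The lower bound uses the known reduction from Independent Set, whose case analysis we replace with a single extremal choice.
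\end{abstract}

\section{Introduction}

A clearinghouse that assigns workers to firms, or students to schools, has two aims. It wants to match many participants, and it wants no two of them to abandon its recommendation for each other. Gale and Shapley~\cite{GS} showed that the second aim can always be met, but meeting it can cost half of the possible matches. Some of that cost is unnecessary when the market is large, since two agents who have never met are in no position to deviate together.

Askalidis, Immorlica and Pountourakis~\cite{AIP} formalized this with a {\it social graph}, whose edges are the only pairs allowed to block. In the terminology of Cechl\'arov\'a and Fleiner~\cite{CF}, the other pairs are {\it free edges}. The main theorem of~\cite{AIP}, which also appears in~\cite{AIKMP}, settles the approximability of the largest socially stable matching under strict preferences. The problem is {\sf NP}-hard, it has a $\frac32$-approximation, and under the unique games conjecture no smaller constant is possible unless ${\sf P}={\sf NP}$.

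The algorithm of~\cite{AIP} adapts Kir\'aly's idea~\cite{Kiraly} of promoting rejected men. It reruns deferred acceptance with changing preferences, and its analysis compares successive runs. For markets with ties, Yokoi~\cite{Yokoi} replaced promotions by parallel copies of each pair, a method developed further in~\cite{CKY}. Cs\'aji~\cite{Csaji} extended it to a broad model that includes free edges, and his is the simplest earlier proof of the upper bound that we know. He makes four copies of every pair, interleaves them in the preference lists according to thresholds, and examines alternating paths.

The longer half of the original proof is the lower bound, for which we know of no later simplification. It adapts a reduction of Hoefer and Wagner~\cite{HW} for locally stable matchings. To recover an independent set from a matching, it modifies the matching, proves a symmetry property through a sequence of cases, and modifies the matching again. Both modifications must preserve social stability.

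In this paper we prove the whole theorem with less work on each side. The upper bound (Theorems~\ref{thm:stable} and~\ref{thm:ratio}) is a pruned form of the construction of Yokoi and Cs\'aji. With strict preferences, friends need only one copy and strangers two, no interleaving is needed, and a direct count replaces the alternating paths. For the lower bound (Theorem~\ref{thm:np} and Corollary~\ref{cor:ugc}) we keep the gadget of~\cite{AIP}. Minimizing a sum of two indices gives the symmetry property in a few lines, and it does so for {\it every} socially stable matching, so both modifications disappear. We use only two results without proof: the {\sf NP}-hardness of Independent Set~\cite{Karp} and its hardness of approximation under the unique games conjecture~\cite{KR}. The original proof needs inputs of the same two kinds.

\section{Preliminaries}

An instance has a set $M$ of men, a set $W$ of women, and a bipartite {\it social graph} $G$ between them. A man and a woman are {\it friends} if they are adjacent in $G$, and {\it strangers} otherwise. Each agent $a$ has a strictly ordered list of the agents on the other side whom $a$ prefers to being single. A pair is {\it acceptable} if each member lists the other. We write $u_a(b)$ for the position of $b$ on the list of $a$, counted from the bottom, and we set $u_a(a)=0$. Thus larger values are better, and every listed partner is worth at least $1$.

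A {\it matching} $\mu$ is a set of disjoint acceptable pairs, and $|\mu|$ is the number of pairs. The partner of $a$ is $\mu(a)$, with $\mu(a)=a$ if $a$ is single. An acceptable pair $(m,w)$ {\it blocks} $\mu$ if $u_m(w)>u_m(\mu(m))$ and $u_w(m)>u_w(\mu(w))$. A matching is {\it socially stable} if no pair of friends blocks it. The \textsc{Soc-Stable} problem asks for a socially stable matching of maximum size. A $\rho$-approximation is an algorithm that always returns a socially stable matching of at least $1/\rho$ times that size.

We use deferred acceptance in a form that allows several contracts between the same two agents. A {\it contract} $(m,w;x,y)$ pays $x>0$ to the man $m$ and $y>0$ to the woman $w$. We recall the standard proof.

\begin{lemma}[Gale and Shapley~\cite{GS}]\label{lem:gs}
From any finite set of contracts one can select, in polynomial time, a subset containing at most one contract per agent, with the following property. If $p(a)$ denotes the amount that the subset pays to $a$ (zero if $a$ has no contract in it), then
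\begin{equation}\label{eq:gs}
p(m)\ge x\quad\text{or}\quad p(w)\ge y\qquad\text{for every given contract }(m,w;x,y).
\end{equation}
\end{lemma}

\begin{proof}
While some man has no contract on hold and has not yet offered all of his contracts, he offers a remaining one that pays him the most. Each woman holds one best-paying offer among those she has received and rejects the rest. No contract is offered twice. Select the contracts on hold at the end. If $(m,w;x,y)$ was offered, then $p(w)\ge y$. If it was not, then $m$ ends with a contract that he chose ahead of it, so $p(m)\ge x$.
\end{proof}

\paragraph{Example}
Let $m$ list $w,w'$ and let $w$ list $m,m'$, best first. Let $m'$ list only $w$ and let $w'$ list only $m$. If $m$ and $w$ are friends, then $\{(m,w)\}$ is the only socially stable matching. If they are strangers, then the larger matching $\{(m,w'),(m',w)\}$ is socially stable. The algorithm has to tell these situations apart, and the reduction is built from copies of the second.

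\section{Approximation Results}\label{sec:approx}

The idea is to pay friends their true values, but to pay one member of each matched pair of strangers only a token amount of $\frac12$. This is more than being single is worth and less than any partner is worth. The agent who receives it would therefore leave for any acceptable single agent.

\begin{algorithm}[ht]
1. For each acceptable pair $(m,w)$ of friends, create the contract $(m,w;\,u_m(w),\,u_w(m))$.\\
2. For each acceptable pair $(m,w)$ of strangers, create the two contracts
$(m,w;\,u_m(w),\,\frac12)$ and $(m,w;\,\frac12,\,u_w(m))$.\\
3. Apply Lemma~\ref{lem:gs}, and return the matching $\mu$ formed by the selected contracts.
\caption{tokenGS}
\end{algorithm}

The algorithm runs in polynomial time, making at most two offers per acceptable pair. Below, $\mu$ is its output and $p$ is given by Lemma~\ref{lem:gs}.

\begin{theorem}\label{thm:stable}
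The matching $\mu$ is socially stable.
\end{theorem}

\begin{proof}
No agent is paid more than the true value of his or her partner, so $u_a(\mu(a))\ge p(a)$ for all $a$. For an acceptable pair $(m,w)$ of friends, \eqref{eq:gs} gives $p(m)\ge u_m(w)$ or $p(w)\ge u_w(m)$. Hence the pair does not block.
\end{proof}

\begin{theorem}\label{thm:ratio}
Every socially stable matching $\hat\mu$ satisfies $|\hat\mu|\le\frac32|\mu|$.
\end{theorem}

\begin{proof}
Call an agent $a$ {\it marked} if $\hat\mu$ matches $a$ to an agent $b$ who is single in $\mu$. In that case $p(b)=0$, and some contract between $a$ and $b$ pays $u_a(b)$ to $a$. So \eqref{eq:gs} gives
\begin{equation}\label{eq:marked}
p(a)\ \ge\ u_a(\hat\mu(a))\ \ge\ 1\qquad\text{for every marked }a.
\end{equation}
In particular, marked agents are matched in $\mu$. Suppose that both members of a pair $(m,w)\in\mu$ are marked. By \eqref{eq:marked}, neither is paid $\frac12$, so they are friends. By \eqref{eq:marked} again, each likes the other at least as much as his or her partner in $\hat\mu$. Since $(m,w)\notin\hat\mu$, both preferences are strict, and these friends block $\hat\mu$, a contradiction.

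Thus at most $|\mu|$ agents are marked. Every agent matched in $\hat\mu$ is either matched in $\mu$ or is the $\hat\mu$-partner of a marked agent. Therefore $2|\hat\mu|\le 2|\mu|+|\mu|$.
\end{proof}

\paragraph{Example}
The tight instance of~\cite{AIP} is also tight for tokenGS. Its acceptable pairs are ranked as follows, best first:
\[
\begin{array}{lll}
m_1:\ w_1,\,w_2\qquad & m_2:\ w_1,\,w_3\qquad & m_3:\ w_3\\
w_1:\ m_2,\,m_1 & w_2:\ m_1 & w_3:\ m_2,\,m_3.
\end{array}
\]
The friends are $(m_1,w_1)$, $(m_2,w_3)$ and $(m_3,w_3)$. The first offer of $m_2$ pays $w_1$ only $\frac12$, so she keeps $m_1$, and $m_2$ goes on to $w_3$. The output is $\{(m_1,w_1),(m_2,w_3)\}$, although $\{(m_1,w_2),(m_2,w_1),(m_3,w_3)\}$ is socially stable.

\section{{\sf NP}-Hardness and Hardness of Approximation}\label{sec:hardness}

Let $H$ be a simple graph on $\{1,\dots,n\}$. Write $N(i)$ for the neighbors of $i$ and $\alpha(H)$ for the largest size of an independent set. Following~\cite{AIP,HW}, we build an instance $I$ with two men $m_i,m_i'$ and two women $w_i,w_i'$ for each vertex $i$. Their lists, best first, are
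\[
\begin{array}{ll}
m_i:\ \ w_i,\ \ (w_j:\ j\in N(i),\text{ by increasing }j),\ \ w_i'\qquad\qquad & m_i':\ \ w_i\\[2pt]
w_i:\ \ m_i,\ \ (m_j:\ j\in N(i),\text{ by increasing }j),\ \ m_i' & w_i':\ \ m_i.
\end{array}
\]
The friends are exactly the pairs $(m_i,w_j)$ with $j\in N(i)$.

\begin{lemma}\label{lem:complete}
For every independent set $S$ of $H$, the instance $I$ has a socially stable matching of size $n+|S|$.
\end{lemma}

\begin{proof}
Take $(m_i,w_i')$ and $(m_i',w_i)$ for $i\in S$, and $(m_i,w_i)$ for $i\notin S$. If $m_i$ and $w_j$ are friends, then $i\notin S$ or $j\notin S$. So one of the two has his or her first choice, and they do not block.
\end{proof}

\begin{lemma}\label{lem:sound}
For every socially stable matching $\mu$ of $I$, the graph $H$ has an independent set $S$ with $|\mu|\le n+|S|$.
\end{lemma}

\begin{proof}
We first show that $\mu$ is symmetric on the unprimed agents.

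\begin{claim}\label{cl:mirror}
If $(m_i,w_j)\in\mu$, then $(m_j,w_i)\in\mu$.
\end{claim}

\begin{proof}
Take a counterexample with $i+j$ as small as possible. Then $i\ne j$, so $m_j$ and $w_i$ are friends. They are not matched together and do not block, so one of them has a partner whom he or she prefers to the other. Suppose it is $m_j$. His first choice $w_j$ is taken by $m_i$, so his partner is some $w_k$ with $k<i$. By minimality $(m_k,w_j)\in\mu$, which gives $w_j$ two partners. Symmetrically, if it is $w_i$, then her partner is some $m_k$ with $k<j$, and $(m_i,w_k)\in\mu$ gives $m_i$ two partners.
\end{proof}

By the claim, $m_i$ has an unprimed partner if and only if $w_i$ does. Let $S$ be the set of those $i$ for which neither does. If $i,j\in S$ were adjacent, then the friends $m_i$ and $w_j$ would block $\mu$, since each is single or has his or her last choice. Hence $S$ is independent. Exactly $n-|S|$ pairs of $\mu$ join two unprimed agents, and every other pair is $(m_i,w_i')$ or $(m_i',w_i)$ with $i\in S$. Therefore $|\mu|\le(n-|S|)+2|S|$.
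\end{proof}

The two lemmas show that the optimum of $I$ is exactly $n+\alpha(H)$. Computing $\alpha(H)$ is {\sf NP}-hard~\cite{Karp}, so we obtain the following.

\begin{theorem}\label{thm:np}
It is {\sf NP}-hard to solve \textsc{Soc-Stable} exactly.
\end{theorem}

For hardness of approximation we use the theorem of Khot and Regev~\cite{KR}, in place of the bounded-degree result of~\cite{AKS} used in~\cite{AIP}. It states that, under the unique games conjecture, for every fixed $\delta>0$ it is {\sf NP}-hard to distinguish $n$-vertex graphs with $\alpha(H)\ge(\frac12-\delta)n$ from those with $\alpha(H)\le\delta n$.\footnote{The version with vertex weights $q(v)$ summing to $1$ implies this one in the usual way. Replace each vertex $v$ by $\lceil q(v)n/\delta\rceil$ pairwise nonadjacent copies, and join copies of adjacent vertices. This gives the unweighted statement with $2\delta$ in place of $\delta$.}

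\begin{corollary}\label{cor:ugc}
Assume the unique games conjecture. For every fixed $\epsilon\in(0,\frac12]$, it is {\sf NP}-hard to approximate \textsc{Soc-Stable} within $\frac32-\epsilon$.
\end{corollary}

\begin{proof}
Take $\delta=\epsilon/3$. The optimum of $I$ is at least $(\frac32-\delta)n$ in the first case above and at most $(1+\delta)n$ in the second. Since $(\frac32-\epsilon)(1+\delta)<\frac32-\delta$, a $(\frac32-\epsilon)$-approximation returns more than $(1+\delta)n$ pairs exactly in the first case.
\end{proof}

A recent preprint of OpenAI~\cite{OpenAI} announces a proof of the unique games conjecture. Granting that result, the assumption in Corollary~\ref{cor:ugc} can be dropped. We have not checked that proof, and nothing above depends on it.

\section{Conclusions and Future Work}

Each side of the $\frac32$ threshold rests on one observation. For the algorithm, an agent who has an acceptable single partner available never settles for a token payment. For the reduction, social stability forces the unprimed part of the matching to be its own mirror image. The proof of this second fact is a relative of the familiar argument that a stable matching is unique when all pairs are ranked in one strict global order~\cite{ALMO}.

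Both Theorem~\ref{thm:ratio} and Claim~\ref{cl:mirror} use strict preferences, as the model of~\cite{AIP} does. For the upper bound with ties and further constraints we refer to~\cite{Csaji}. It would be interesting to know which restrictions on the social graph or on the lists allow a ratio below $\frac32$, and whether another choice of contracts can exploit them.

\begin{thebibliography}{99}

\bibitem{ALMO}
D.~J. Abraham, A.~Levavi, D.~F. Manlove, and G.~O'Malley.
The stable roommates problem with globally ranked pairs.
{\it Internet Mathematics}, 5(4):493--515, 2008.

\bibitem{AIKMP}
G.~Askalidis, N.~Immorlica, A.~Kwanashie, D.~F. Manlove, and E.~Pountourakis.
Socially stable matchings in the Hospitals/Residents problem.
In {\it WADS}, LNCS 8037, pages 85--96, 2013. arXiv:1303.2041.

\bibitem{AIP}
G.~Askalidis, N.~Immorlica, and E.~Pountourakis.
Socially stable matchings. arXiv:1302.3309, 2013.

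\bibitem{AKS}
P.~Austrin, S.~Khot, and M.~Safra.
Inapproximability of vertex cover and independent set in bounded degree graphs.
{\it Theory of Computing}, 7:27--43, 2011.

\bibitem{CF}
K.~Cechl\'arov\'a and T.~Fleiner.
Stable roommates with free edges.
Technical Report 2009-01, Egerv\'ary Research Group, Budapest, 2009.

\bibitem{Csaji}
G.~Cs\'aji.
A simple 1.5-approximation algorithm for a wide range of maximum-size stable matching problems.
{\it Mathematics of Operations Research}, doi:10.1287/moor.2024.0725. arXiv:2304.02558.

\bibitem{CKY}
G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi.
Approximation algorithms for matroidal and cardinal generalizations of stable matching.
In {\it SOSA}, pages 103--113, 2023.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
{\it American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{HW}
M.~Hoefer and L.~Wagner.
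Locally stable marriage with strict preferences.
In {\it ICALP}, 2013. arXiv:1207.1265.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In {\it Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KR}
S.~Khot and O.~Regev.
Vertex cover might be hard to approximate to within $2-\varepsilon$.
{\it Journal of Computer and System Sciences}, 74(3):335--349, 2008.

\bibitem{Kiraly}
Z.~Kir\'aly.
Better and simpler approximation algorithms for the stable marriage problem.
{\it Algorithmica}, 60(1):3--20, 2011.

\bibitem{OpenAI}
OpenAI.
The Unique Games Theorem.
Preprint dated September 23, 2026. \url{https://github.com/openai/math}.

\bibitem{Yokoi}
Y.~Yokoi.
An approximation algorithm for maximum stable matching with ties and constraints.
arXiv:2107.03076, 2021.

\end{thebibliography}

\end{document}
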